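# Subgroup Fairness Auditing by Relabeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsu, Huang and Juba proved that auditing halfspace subgroups for statistical parity reduces to agnostically learning fixed-size halfspaces on the same distribution. We give a short proof of this theorem. With probability 1/2, replace an individual's label by the negated label of an independent individual. Every subgroup, whatever its size, then has error exactly 1/2 minus its signed unfairness, so auditing becomes an ordinary learning problem. As a consequence, their approximation scheme for Gaussian data extends from homogeneous halfspaces to all halfspaces. A different randomized label gives a short proof of their hardness theorem, which we derive directly from the Learning With Errors assumption.

## 1 INTRODUCTION

A classifier may treat each of a few protected groups fairly and still discriminate against a subgroup defined by several attributes together. Kearns et al. [1] introduced the problem of auditing for such subgroups and related it to weak agnostic learning. Hsu, Huang and Juba [2] gave a reduction that preserves the data distribution and achieves any desired additive accuracy. They also showed that auditing to high accuracy is hard even on Gaussian data. This paper gives simpler proofs of both results.

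### 1.1 Background and Motivation

Known learners for noisy halfspaces need a well-behaved feature distribution, so a useful reduction should leave the features alone. The obvious attempt is to learn the decisions of the audited classifier. However, the subgroup that best predicts these decisions need not be treated unfairly.

**Example 1.1.** Suppose a classifier accepts 10% of the population. The empty subgroup predicts its decisions with error 0.1 and has unfairness 0. A subgroup that contains half of the population, including everyone accepted, has error 0.4 and unfairness 0.05.

### 1.2 Challenges in the Existing Proofs

The exchange between error and unfairness thus depends on the size of the subgroup. The proof in [2] handles this in four steps. It bounds the change in unfairness when the size is rounded (Proposition 3.3), derives a relation that is affine at each fixed size (Lemma 3.4), matches exact optimizers (Corollary 3.5), and then matches approximate optimizers (Lemma 3.6).

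The hardness proof in [2] compares two overlapping halfspaces. It also imports the hardness of continuous Learning With Errors (LWE), which rests on a chain of reductions through LWE with sparse secrets [3, 4].

### 1.3 Our Contribution

We change the labels so that the size of the subgroup plays no role in the exchange. Under the new labels, the two subgroups of Example 1.1 have errors 0.5 and 0.45. Error and signed unfairness become a single objective, so no optimizers have to be matched and unfairness needs no perturbation bound of its own. We keep the grid of sizes from [2] only because the theorem supplies a learner for one size at a time. Given a learner for the whole class, one call suffices.

For hardness, we use a label whose conditional mean is a sine wave, so that the unfairness is a single integral. We also prove the required consequence of LWE, without sparse secrets.

Section 2 fixes definitions and Section 3 proves the main reduction. Section 4, which is independent of Section 3, proves hardness. Section 5 gives the approximation scheme, and Section 6 mentions an open direction.

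### 1.4 Related Work

Kearns et al. [1] relate error to unfairness for classifiers with acceptance rate 1/2, and also formulate auditing as cost-sensitive classification. Relabeling in place of reweighting comes from the agnostic boosting algorithms of Kalai and Kanade [5] and Feldman [6]. The identity in our Lemma 3.2 is algebraically equivalent to [2, Lemma 3.4]. Our point is that its size-dependent correction can be absorbed into a label that is easy to sample.

Huang and Juba [7] first extended the hardness of auditing to homogeneous halfspaces. They expand a square-wave label in a Fourier series and show that the first term dominates. We use that term itself as the mean of the label. Sinusoidal labels were used earlier for periodic neurons [8].

Hardness of LWE with binary secrets is known, and our Lemma 4.2 follows the outline of [9, 10, 11]. It handles the noise through the classical independence of the sum and difference of two Gaussians, in the spirit of reductions for LWE with noisy hints [12]. The passage from uniform to Gaussian features follows [3, 4]. Padding the dimension is a standard device; see [13] for related lower bounds.

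## 2 PRELIMINARIES

An example is a pair $(\mathbf x,c)$, where $\mathbf x\sim\mathcal D$ lies in $\mathbb R^d$ and $c\in\{\pm1\}$ is the possibly randomized decision of the classifier on $\mathbf x$. A subgroup is a function $g:\mathbb R^d\to\{\pm1\}$. We abbreviate its size $\Pr\{g(\mathbf x)=1\}$ to $\Pr\{g\}$, and similarly for $c$. The class of halfspaces is $\mathcal H^d$, and the halfspaces of size $\mu$ form $\mathcal H^{\mathcal D}_\mu$.

**Definition 2.1 (Unfairness [1, 2]).** The unfairness of $g$ is $U(g)=\Pr\{g\}\,\bigl|\Pr\{c\}-\Pr\{c\mid g\}\bigr|$. Equivalently, $U(g)=|\Delta(g)|$, where
$$\Delta(g)=\Pr\{c\cap g\}-\Pr\{c\}\Pr\{g\}=\tfrac14\operatorname{Cov}(c,g(\mathbf x)).$$

Since $U(-g)=U(g)$, we have
$$U(g)\le\min(\Pr\{g\},\,1-\Pr\{g\}).\tag{1}$$

**Definition 2.2 (Auditing [1, 2]).** A constructive $(\gamma,\gamma')$-auditor for a class $\mathcal G$ draws examples and behaves as follows with probability at least $1-\delta$. If some $g\in\mathcal G$ has $U(g)\ge\gamma$, it returns a member of $\mathcal G$ with unfairness at least $\gamma'$. If no member has unfairness at least $\gamma'$, it returns "fair".

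**Definition 2.3 (Agnostic Learning).** Write $\operatorname{err}_y(g)=\Pr\{g(\mathbf x)\ne y\}$. An agnostic learner for $\mathcal G$ on $\mathcal D$ receives $\epsilon$, $\delta$ and $N(\epsilon,\delta)$ independent copies of any pair $(\mathbf x,y)$ with $\mathbf x\sim\mathcal D$ and $y\in\{\pm1\}$. With probability at least $1-\delta$, it returns $g\in\mathcal G$ with $\operatorname{err}_y(g)\le\inf_{\mathcal G}\operatorname{err}_y+\epsilon$. It is efficient if it runs in time $\operatorname{poly}(d,1/\epsilon,\log(1/\delta))$. A learner for $\mathcal H_\mu^{\mathcal D}$ also takes $\mu$ as input.

The following is [2, Assumption 2.7], which is needed only in Section 4. Let $\mathbb R_q=\mathbb R/q\mathbb Z$. As in [2], algorithms operate on real numbers.

**Assumption 2.4 (Sub-exponential LWE).** Fix any constants $\theta\in(0,1)$ and $\kappa\in\mathbb N$, and a sufficiently large constant $C$. Let $q\le\ell^\kappa$ and $\sigma=C\sqrt\ell$, and draw a uniform secret $\mathbf s\in\mathbb Z_q^\ell$. Consider samples $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+e)\in\mathbb Z_q^\ell\times\mathbb R_q$, with fresh uniform $\mathbf a$ and fresh $e\sim\mathcal N(0,\sigma^2)$. No algorithm using $2^{O(\ell^\theta)}$ time and samples distinguishes these from uniform samples with advantage $2^{-O(\ell^\theta)}$.

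## 3 FROM AUDITING TO LEARNING BY RELABELING

We first state the main theorem of [2], with explicit bounds. Its proof follows one lemma.

**Theorem 3.1 (Main Reduction; [2, Theorems 3.1 and 5.1]).** *Suppose that the one-dimensional marginals of $\mathcal D$ have continuous distribution functions, and that we have an agnostic learner for the classes $\mathcal H_\mu^{\mathcal D}$ on $\mathcal D$. Then the following hold for every classifier.*

1. *Given $0<a\le b<1$, an integer $n\ge1$ and $\epsilon,\delta\in(0,1)$, we can find, with probability at least $1-\delta$, a halfspace $h'$ with $a\le\Pr\{h'\}\le b$ and*
$$U(h')\ \ge\ \sup_{h\in\mathcal H^d:\ a\le\Pr\{h\}\le b}U(h)\ -\ \frac{b-a}{2n}-2\epsilon .$$
*With $\delta'=\delta/(4n+4)$, this takes $2(n+1)$ calls to the learner with parameters $(\epsilon,\delta')$, and $2N(\epsilon,\delta')+O(\epsilon^{-2}\log(1/\delta'))$ examples.*

2. *If the learner is efficient, then for all $0<\gamma'<\gamma<1$ there is a constructive $(\gamma,\gamma')$-auditor for $\mathcal H^d$ that runs in time $\operatorname{poly}(d,1/(\gamma-\gamma'),\log(1/\delta))$.*

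From two independent examples $(\mathbf x,c)$ and $(\mathbf x',c')$, form one *relabeled example* $(\mathbf x,y)$ by tossing a fair coin:
$$y=\begin{cases}c&\text{on heads},\\-c'&\text{on tails}.\end{cases}$$
The features still have distribution $\mathcal D$.

**Lemma 3.2.** *Every subgroup $g$ satisfies $\operatorname{err}_y(g)=\frac12-\Delta(g)$, and hence $\operatorname{err}_{-y}(g)=\frac12+\Delta(g)$.*

*Proof.* Since $c'$ is independent of $\mathbf x$,
$$1-2\operatorname{err}_y(g)=\mathbb E[y\,g(\mathbf x)]=\tfrac12\bigl(\mathbb E[c\,g(\mathbf x)]-\mathbb E[c]\,\mathbb E[g(\mathbf x)]\bigr)=2\Delta(g).\qquad\square$$

*Proof of Theorem 3.1.* Draw $N(\epsilon,\delta')$ relabeled examples. For each size $\mu_i=a+i(b-a)/n$ with $0\le i\le n$, run the learner on this sample twice, once with labels $y$ and once with labels $-y$. On fresh examples, estimate $U=|\frac12-\operatorname{err}_y|$ to within $\epsilon/2$ for each output. Let $h'$ be the output with the largest estimate. By Hoeffding's inequality and a union bound, all runs and estimates succeed with probability at least $1-\delta$.

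Let $h$ be any halfspace with size in $[a,b]$. By Lemma 3.2, its error is $\frac12-U(h)$ for some $y^*\in\{y,-y\}$. By continuity, we can move its threshold until its size is the nearest $\mu_i$. This changes $h$ on a set of probability at most $(b-a)/(2n)$. The output $g$ of the run with $\mu_i$ and $y^*$ therefore satisfies
$$\tfrac12-U(g)\ \le\ \operatorname{err}_{y^*}(g)\ \le\ \tfrac12-U(h)+\frac{b-a}{2n}+\epsilon.\tag{2}$$
Since $U(h')\ge U(g)-\epsilon$, part 1 follows.

For part 2, take $\epsilon=(\gamma-\gamma')/3$, $[a,b]=[\epsilon,1-\epsilon]$ and $n=\lceil1/\epsilon\rceil$. Return $h'$ if its estimate is at least $\gamma'+\epsilon/2$, and "fair" otherwise. Any returned halfspace has unfairness at least $\gamma'$. Conversely, if $U(h)\ge\gamma$, then $h$ has size in $[a,b]$ by (1). By (2), some estimate is then at least $\gamma-2\epsilon=\gamma'+\epsilon$, so a halfspace is returned. $\square$

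**Remark 3.3.** The proof also covers a learner that is guaranteed to work only on the labels $\pm c$, which are the labels used in [2, Algorithm 1]. Indeed,
$$\operatorname{err}_{\pm y}(h)=\tfrac12\operatorname{err}_{\pm c}(h)+\tfrac12\Pr\{h(\mathbf x)=\pm c'\},$$
and the last term is constant on $\mathcal H_\mu^{\mathcal D}$. Thus an $\epsilon$-optimal output for $\pm c$ is also $\epsilon$-optimal for $\pm y$.

That algorithm evaluates $U$ exactly. Under the same convention, our estimation sample is unnecessary and our loss is $(b-a)/(2n)+\epsilon$. The loss proved in [2], against the same size-constrained optimum, is $2(b-a)/n+\epsilon$.

## 4 HARDNESS OF AUDITING ON GAUSSIAN DATA

We now prove the hardness theorem of [2], in the stronger homogeneous form of [7].

**Theorem 4.1 ([2, Theorem 4.2], [7]).** *Suppose Assumption 2.4 holds. Fix $\alpha\in(0,1)$ and $\beta>0$, and let $\log^\beta d\le k\le d$. Given examples with $\mathbf x\sim\mathcal N(0,I_d)$, no algorithm running in time $d^{O(k^\alpha)}$ distinguishes the following cases with advantage $d^{-O(k^\alpha)}$.*

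- *Alternative: some homogeneous halfspace has unfairness $\Omega(1/\sqrt{k\log d})$.*
- *Null: every halfspace has unfairness $0$.*

The first step is to make the LWE secret short. Let $q\in[\ell^2,2\ell^2]$ be prime, and let $m=\lceil2\ell\log_2q\rceil$. We write $\approx$ for indistinguishability of sequences of $2^{O(\ell^\theta)}$ samples in the sense of Assumption 2.4, and display one sample from each sequence.

**Lemma 4.2.** *Suppose Assumption 2.4 holds, and draw a uniform secret $\mathbf z\in\{\pm1\}^m$. For fresh uniform $\mathbf u\in\mathbb R_q^m$ and fresh $w\sim\mathcal N(0,4\sigma^2m)$,*
$$(\mathbf u,\langle\mathbf u,\mathbf z\rangle+w)\approx\text{uniform on }\mathbb R_q^{m+1}.$$

*Proof.* Draw uniform $G\in\mathbb Z_q^{m\times\ell}$ and $\mathbf s\in\mathbb Z_q^\ell$ once. For each sample, independently draw uniform $\mathbf a\in\mathbb Z_q^\ell$, uniform $\mathbf v\in\mathbb R_q^m$, and $\mathbf e,\mathbf f\sim\mathcal N(0,\sigma^2I_m)$. We use three facts.

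(A) We have $G\mathbf a+\mathbf e\approx\mathbf v$. To see this, replace the samples one at a time. Each replacement is an LWE instance whose secret is $\mathbf a$ and whose sample vectors are the rows of $G$. The other samples can be generated from $G$. The advantage loses a factor $2^{O(\ell^\theta)}$, which the assumption allows.

(B) The vectors $\mathbf e+\mathbf f$ and $\mathbf e-\mathbf f$ are jointly Gaussian and uncorrelated, hence independent. So $\mathbf e'=\mathbf e+\mathbf f\sim\mathcal N(0,2\sigma^2I_m)$ and $w'=\langle\mathbf e-\mathbf f,\mathbf z\rangle\sim\mathcal N(0,2\sigma^2m)$ are independent of each other and of $\mathbf z$.

(C) The pair $(G,G^\top\mathbf z)$ is within statistical distance $q^{-\ell/2}$ of $(G,\mathbf s)$. This is the leftover hash argument. Two distinct sign vectors collide under $G^\top$ with probability $q^{-\ell}$. The collision probability of $G^\top\mathbf z$, averaged over $G$, is thus at most $q^{-\ell}+2^{-m}$. Cauchy–Schwarz then bounds the distance by $\frac12\sqrt{q^\ell2^{-m}}$.

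The vector $\mathbf v+\mathbf f$ is uniform and independent of $\mathbf f$, so we may take $\mathbf u=\mathbf v+\mathbf f$ and $w=-2\langle\mathbf f,\mathbf z\rangle$. Modulo $q$,
$$\begin{aligned}
(\mathbf u,\ \langle\mathbf u,\mathbf z\rangle+w)&=(\mathbf v+\mathbf f,\ \langle\mathbf v-\mathbf f,\mathbf z\rangle)\\
&\approx(G\mathbf a+\mathbf e',\ \langle\mathbf a,G^\top\mathbf z\rangle+w')&&\text{by (A)}\\
&\approx(G\mathbf a+\mathbf e',\ \langle\mathbf a,\mathbf s\rangle+w')&&\text{by (B) and (C)}\\
&\approx(G\mathbf a+\mathbf e',\ \text{uniform})&&\text{by (B) and LWE with secret }\mathbf s\\
&\approx\text{uniform}&&\text{by (A).}
\end{aligned}$$
In the last two steps, the reduction adds independent Gaussian noise to reach the variances of $w'$ and $\mathbf e'$, respectively. $\square$

*Proof of Theorem 4.1.* We convert the two distributions of Lemma 4.2 into the two cases of the theorem. Throughout, $d$ is large and $\varphi$ is the standard normal density.

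**Parameters.** Put $L=k\log d$, $\ell=\lfloor L/\log^3L\rfloor$ and $r=\log\ell$. Then $m=O(L/\log^2L)$, so $m\le d$. Also, $\omega:=2\pi r\sqrt m$ tends to infinity and is $O(\sqrt L)$.

Since $L\le k^{1+1/\beta}$, we have $k^\alpha\log d\le L^{1-\eta}$ for $\eta=(1-\alpha)\beta/(1+\beta)$. With $\theta=1-\eta/2$, this gives $d^{O(k^\alpha)}\le2^{O(\ell^\theta)}$.

**Features.** Given a sample $(\mathbf u,\xi)\in\mathbb R_q^m\times\mathbb R_q$, choose each $x_i$ independently among the solutions of $rx_i\equiv u_i/q\pmod1$. A solution $x_i$ gets probability $2^{-1/m}\varphi(x_i)/r$. With the remaining probability, discard the sample. These probabilities sum to at most one, because Poisson summation gives
$$\sum_{j\in\mathbb Z}\frac1r\,\varphi\Bigl(\frac{u_i/q+j}{r}\Bigr)\le\sum_{j\in\mathbb Z}e^{-2\pi^2r^2j^2}=1+o(1/m)\le2^{1/m}.$$
As $u_i/q$ is uniform on $[0,1)$, a change of variables shows that $x_i$ has sub-probability density $2^{-1/m}\varphi$. Hence a sample survives with probability $1/2$, and a survivor is exactly standard Gaussian. Append $d-m$ independent standard Gaussian coordinates to obtain $\mathbf x$.

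(To make the sampling finite, ignore solutions with $|x_i|>\ell$. This changes the law of a sample by $e^{-\Omega(\ell^2)}$, which is negligible.)

**Labels.** Draw $c\in\{\pm1\}$ with mean $\sin(2\pi\xi/q)$. If $(\mathbf u,\xi)$ is uniform, then $c$ is independent of $\mathbf x$, and the null case holds.

Otherwise $\xi=\langle\mathbf u,\mathbf z\rangle+w$. Fix $\mathbf z$ and put $t=m^{-1/2}\sum_{i\le m}z_ix_i\sim\mathcal N(0,1)$. Since $\mathbf z$ is integral,
$$2\pi\xi/q\equiv\omega t+2\pi w/q\pmod{2\pi}.$$
The noise $w$ is symmetric and independent of $\mathbf x$, and $w/q$ has variance $O(\ell^{-2}\log\ell)$. Therefore
$$\mathbb E[c\mid\mathbf x]=\rho\sin(\omega t),\qquad\rho=\mathbb E\cos(2\pi w/q)=1-o(1).$$
In particular $\mathbb E[c]=0$. For the homogeneous halfspace $h=\operatorname{sgn}(t)$, integration by parts gives
$$\Delta(h)=\frac\rho2\int_0^\infty\sin(\omega t)\varphi(t)\,dt=\frac{\rho}{2\omega}\Bigl(\varphi(0)+\int_0^\infty\cos(\omega t)\varphi'(t)\,dt\Bigr).$$
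The last integral tends to zero by the Riemann–Lebesgue lemma. So $U(h)=\Omega(1/\omega)=\Omega(1/\sqrt L)$, and the alternative case holds for every $\mathbf z$.

Finally, $8(M+\ell)$ input samples yield at least $M$ survivors except with probability $2^{-\Omega(\ell)}$. A distinguisher as in the theorem uses $M=d^{O(k^\alpha)}$ examples, so it would contradict Lemma 4.2. $\square$

**Remark 4.3.** If one imports the hardness of continuous LWE with period $T$ and noise $o(T)$, as [2] does, only the step "Labels" is needed, with $\omega=2\pi/T$. The rest of this section replaces that imported result.

## 5 AUDITING ALL HALFSPACES ON GAUSSIAN DATA

Lemma 3.2 uses no property of halfspaces or of $\mathcal D$, which gives a more general reduction.

**Corollary 5.1 (Auditing with One Call).** *Let $\mathcal G$ be closed under negation. Run an agnostic learner for $\mathcal G$ on relabeled examples. With probability at least $1-\delta$, its output $g$ satisfies $U(g)\ge\sup_{\mathcal G}U-\epsilon$.*

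*Proof.* By Lemma 3.2, $\Delta(g)\ge\sup_{\mathcal G}\Delta-\epsilon$. Closure under negation gives $\sup_{\mathcal G}\Delta=\sup_{\mathcal G}U$. $\square$

We can therefore use learners that do not control the size of their output.

**Lemma 5.2 (Diakonikolas et al. [14, Theorem 1.2]).** *The class $\mathcal H^d$ has an agnostic learner on $\mathcal N(0,I_d)$ that outputs a halfspace, uses $N=d^{O(1/\epsilon^4)}\operatorname{poly}(1/\epsilon)\log(1/\delta)$ samples, and runs in time $\operatorname{poly}(N)+(1/\epsilon)^{O(1/\epsilon^6)}\log(1/\delta)$.*

**Corollary 5.3 (Gaussian Auditing).** *For $\mathcal D=\mathcal N(0,I_d)$ and any classifier, $2N$ examples and the running time of Lemma 5.2 suffice to find, with probability at least $1-\delta$, a halfspace $h'$ with $U(h')\ge\sup_{\mathcal H^d}U-\epsilon$.*

*Proof.* Apply Corollary 5.1 to the learner of Lemma 5.2. $\square$

The approximation scheme in [2, Corollary 5.3] competes only with homogeneous halfspaces. Corollary 5.3 is consistent with Theorem 4.1, in which the unfairness gap tends to zero as $d$ grows.

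## 6 FUTURE WORK

Relabeling also applies to false positive rates, after conditioning on a negative true outcome. That conditioning generally destroys Gaussianity, so Lemma 5.2 no longer applies. It would be useful to find a reduction for this notion that is as simple as Lemma 3.2 and keeps the original feature distribution.
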